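# A Short Proof of the Optimization Risk Bound for Kolmogorov–Arnold Networks Trained by DP-SGD with Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) bound the optimization risk of two-layer Kolmogorov–Arnold Networks (KANs) trained by projected, clipped mini-batch DP-SGD with temporally correlated noise. Their proof introduces an unprojected trajectory, controls three stopped martingales, and closes a bootstrap to show that the projection never acts. We give a short proof that needs none of these. We translate the comparator by the accumulated noise, so that the noise cancels exactly in the distance recursion, whether or not the projection acts. What remains is a deterministic inequality for one example, a Gaussian union bound, and one application of Markov's inequality. We recover the full theorem with explicit constants. Two of its hypotheses, including the upper bound on the width, and three of the five terms in its bound turn out to be unnecessary.

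## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) protects training data by clipping per-example gradients and adding Gaussian noise. Correlating the noise across iterations can slow its accumulation [3, 4]. A simple instance is DP-$\lambda$CGD [5], which removes a fraction $\lambda$ of each noise vector at the next iteration.

Wang et al. [1, Theorem 4.1] prove a high-probability bound on the average training loss of this method for two-layer KANs. They identify three obstacles: *(i)* the noise is not conditionally centered, *(ii)* the projection interferes with its cancellation, and *(iii)* clipping biases the gradient. Their solution removes the projection, shifts the iterates, stops the shifted process when it leaves a ball, and finally proves that neither the stopping nor the projection occurs. It takes twelve lemmas, in addition to preliminary results on curvature, quasi-convexity and sampling without replacement. We know of no other proof.

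We keep the iterates as they are and move the comparator. In a classification problem with a margin, the good comparators form a large set, and a high-dimensional Gaussian displacement rarely leaves it. The comparator can therefore carry all of the noise.

Our contributions are the following.

- We give a self-contained proof of [1, Theorem 4.1] with no auxiliary trajectory, stopping time, bootstrap or quasi-convexity argument. The only result quoted is Gaussian concentration.
- The proof gives a stronger statement. It removes the upper bound on the width and the condition coupling the step size to the horizon. Mini-batch sampling contributes only a term of order $1/T$.
- The noise enters only through the variances of its partial sums, so the same proof covers arbitrary linear correlations.

## 2 Related Work

The closest work is [1], whose setting and notation we adopt. We also use its observation that clipping rescales each gradient by a factor bounded away from zero, and improves the self-bounding inequality by the same factor. The derivative estimates in Lemma A.1 originate in the full-batch analysis of [2]. Both ingredients are proved again below.

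**Theory of neural network training under a margin.** Ji and Telgarsky [6] apply convexity of the logistic loss to the network linearized at the current iterate. They analyze SGD pathwise and then pass to expected losses by a multiplicative martingale bound. Chen et al. [7] replace the homogeneity used there by a bound on the linearization error. Our Steps 1 and 4 follow this approach.

**Theory of correlated noise.** The importance of partial sums of the noise is emphasized in [3]. Without projection, translating the comparator is equivalent to using the virtual sequence of perturbed iterate analysis [8]. Koloskova et al. [9] restart that sequence periodically for unconstrained smooth problems, and our time windows are taken from their idea. Song et al. [10] exploit the fact that a generalized linear model sees the noise only along its features, which is also the reason behind our Step 3.

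**Moving comparators.** Time-varying comparators for projected gradient methods appear in Zinkevich [11]. Hall and Willett [12] show that a comparator incurs no movement cost if it follows dynamics built into the update. We take the realized privacy noise as these dynamics, and check that the comparator stays feasible and keeps its margin.

## 3 Problem Setting

**Notation and learning problem.** Fix a dataset $S=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Here $\|\cdot\|$ is the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. The logistic loss $\ell(z)=\log(1+e^{-z})$ is convex and satisfies
$$|\ell'(z)|\le\min\{1,\ell(z)\},\qquad \ell(z)\le e^{-z},\qquad \ell(z)\le\log2+\max\{0,-z\}.\tag{1}$$

### 3.1 Architecture: Two-layer KANs

Given an activation $\sigma$ and spline basis functions $b_1,\dots,b_p$, the network of width $m$ is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi_j\big(\langle w_j,\psi(x)\rangle\big),\qquad \phi_j(r)=\sum_{k=1}^pc_{j,k}\,b_k(\sigma(r)).$$
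The vector $\psi(x)\in\mathbb R^{dp}$ has entries $b_k(x^{(l)})/\sqrt d$, where $x^{(l)}$ is the $l$-th coordinate of $x$. The parameter $W=(w_1,\dots,w_m)\in\mathbb R^{mdp}$ is trained, while $c=(c_1,\dots,c_m)\in\mathbb R^{mp}$ stays fixed. The initialization $(W_0,c)$ is standard Gaussian. We write
$$h_i(W)=y_if_W(x_i),\qquad \ell_i(W)=\ell(h_i(W)),\qquad \mathcal L_S(W)=\frac1n\sum_{i=1}^n\ell_i(W).$$

### 3.2 Algorithm: Projected DP-SGD with Correlated Noise

Let $\mathcal K$ be the closed ball of radius $R$ around $W_0$. Fix $\eta>0$, $C_{\rm clip}>0$, $\kappa\ge0$ and $\lambda\in[0,1)$. Set $\operatorname{clip}(g)=g\min\{1,C_{\rm clip}/\|g\|\}$, with $\operatorname{clip}(0)=0$, and let $Z_0=0$.

At each iteration $t\in[T]$, the algorithm draws a uniform $B$-element subset $\mathcal B_t\subseteq[n]$ and a vector $Z_t\sim\mathcal N(0,I_{mdp})$. All draws are independent of each other and of the initialization. It then computes
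$$v_t=\frac1B\sum_{i\in\mathcal B_t}\operatorname{clip}\big(\nabla\ell_i(W_{t-1})\big),\qquad \xi_t=\kappa(Z_t-\lambda Z_{t-1}),$$
$$W_t=\Pi_{\mathcal K}\Big(W_{t-1}-\eta v_t-\frac{\eta C_{\rm clip}}B\,\xi_t\Big).\tag{2}$$

We make the two assumptions of [1].

**Assumption 3.1.** The functions $\sigma,\sigma',\sigma''$ are bounded in absolute value by $B_\sigma,B_\sigma',B_\sigma''$ on $\mathbb R$. The functions $b_k,b_k',b_k''$ are bounded in absolute value by $B_b,B_b',B_b''$ on an interval containing $[-1,1]$ and the range of $\sigma$.

**Assumption 3.2 (NTK separability with margin $\gamma\in(0,1]$).** Some unit vector $u$ satisfies $\langle\nabla h_i(W_0),u\rangle\ge\gamma$ for all $i\in[n]$.

Assumption 3.2 concerns the random initialization, and $u$ may depend on it. As in the proof in [1], a bound holds "with probability at least $1-\delta$" if the event that the assumption holds but the bound fails has probability at most $\delta$.

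## 4 Optimization Risk Bound via a Moving Comparator

### 4.1 Technical Challenges

For a fixed comparator $W^*$, expanding $\|W_t-W^*\|^2$ produces the term $\langle\xi_t,W_{t-1}-W^*\rangle$, whose conditional mean is not zero. Suppose instead that the comparator receives the same noise as the iterate:
$$V_t=V_{t-1}-\frac{\eta C_{\rm clip}}B\,\xi_t .$$
If $V_t\in\mathcal K$, then nonexpansiveness of the projection gives
$$\|W_t-V_t\|\le\Big\|W_{t-1}-\eta v_t-\frac{\eta C_{\rm clip}}B\xi_t-V_t\Big\|=\|W_{t-1}-\eta v_t-V_{t-1}\|.\tag{3}$$
The noise has disappeared, which settles obstacles (i) and (ii). We must still check that $V_t$ is a good comparator. This is easy because, given the initialization, $V_t$ is an explicit Gaussian vector.

Obstacle (iii) is avoided by proving descent for each example separately. We never compare $v_t$ with its mean.

### 4.2 Main Theorem

For $\delta\in(0,1)$, the following quantities will bound the gradient, the Hessian and the initial output of the network:
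$$G=B_\sigma'B_bB_b'\,p\Big(4\sqrt p+2\sqrt{\log(2/\delta)/m}\Big),\qquad F=B_b\sqrt{2p\log(8n/\delta)},$$
$$H=B_b^2\big(B_\sigma''B_b'+(B_\sigma')^2B_b''\big)\,p^{3/2}\,\frac{\sqrt p+\sqrt{2\log(8m/\delta)}}{\sqrt m}.$$
Define also
$$\rho=\min\Big\{1,\frac{C_{\rm clip}}G\Big\},\qquad \eta_{\rm eff}=\rho\eta,\qquad c_{\rm eff}=\frac{C_{\rm clip}\kappa}{B\rho}.$$
Our $G$, $\rho$ and $R$ are exactly the $G_\delta$, $\rho_{\rm clip}$ and $R_*$ of [1].

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that the step size, radius and width satisfy*
$$\eta_{\rm eff}G^2\le1,\tag{C1}$$
$$\gamma R\ge8\big(F+\log(2T/\rho)\big),\tag{C2}$$
$$20HR\le\gamma\quad\text{and}\quad\gamma^2mdp\ge2G^2\log(8nT/\delta).\tag{C3}$$
*Then, with probability at least $1-\delta$, the iterates (2) satisfy*
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\le\frac{5R^2}{\eta_{\rm eff}T}+\frac{4GR\log(4/\delta)}T+160\big((1-\lambda)^2+\lambda^2G^2\eta_{\rm eff}\big)\eta_{\rm eff}c_{\rm eff}^2\,mdp.\tag{4}$$

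To recover the theorem of [1], take $R=C_R\tau_\gamma$, where $C_R$ is a sufficiently large constant and
$$\tau_\gamma=\frac{\log(2T/\rho)+\sqrt{\log(8n/\delta)}}\gamma .$$
This is the radius prescribed in [1, Appendix C], with numerical constants inserted in the logarithms to keep them away from zero. As in [1], $C_{\sigma,b}$ is a sufficiently large constant depending on $\sigma$ and the basis. Implied constants may also depend on $p$, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors.

**Corollary 4.2 (Theorem 4.1 of [1], strengthened).** *Let Assumptions 3.1 and 3.2 hold. Let $R=C_R\tau_\gamma$, $\eta_{\rm eff}\le1/(12C_{\sigma,b}p^3)$, and*
$$m\gtrsim\gamma^{-2}\tau_\gamma^2\log(8m/\delta),\tag{5}$$
*which is a condition of the form $m\ge\widetilde\Omega(\gamma^{-4})$. Then, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\lesssim\frac{\operatorname{polylog}\big(\frac{nT}{\delta\rho}\big)}{\gamma^2\eta_{\rm eff}T}+\big((1-\lambda)^2+\lambda^2\eta_{\rm eff}\big)\eta_{\rm eff}c_{\rm eff}^2\,md.\tag{6}$$

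**Interpretation.** The bound stated in [1] is
$$
\begin{aligned}
A_{\rm corr}=\operatorname{polylog}\Big(\frac{nT}{\delta\rho}\Big)\Big[&\frac1{\gamma^2\eta_{\rm eff}T}+\frac1{\gamma\sqrt{BT}}+\eta_{\rm eff}\Big(\frac1B+\frac1T\Big)+\frac{(1-\lambda)c_{\rm eff}}{\gamma\sqrt T}\\
&+\big((1-\lambda)^2+\lambda^2\eta_{\rm eff}\big)\eta_{\rm eff}c_{\rm eff}^2\,md\Big].
\end{aligned}
$$
Inequality (6) contains only its first and last terms. The lower bound (5) is already required in [1] to construct the comparator. In addition, [1] assumes
$$\eta_{\rm eff}\gamma\sqrt T\Big(\frac1{\sqrt B}+(1-\lambda)c_{\rm eff}\Big)+\eta_{\rm eff}^2\gamma^2\Big(\frac TB+1\Big)\lesssim1$$
and
$$m\le\widetilde O\bigg(\frac1{\eta_{\rm eff}^2c_{\rm eff}^2\gamma^2d}\min\Big\{1,\frac1{T((1-\lambda)^2+\lambda^2\eta_{\rm eff})}\Big\}\bigg).\tag{7}$$
We need neither condition. Corollary 4.2 therefore implies that theorem on its whole parameter range.

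**Remark 4.3 (Role of the width).** Under (7), the last term of $A_{\rm corr}$ is at most the first, up to logarithmic factors. Theorem 4.1 also covers the widths and horizons at which the noise term dominates.

**Remark 4.4 (Role of $\lambda$).** If $8\eta_{\rm eff}c_{\rm eff}\sqrt{mdp}\le R$, the proof gives (4) without the summand $\lambda^2G^2\eta_{\rm eff}$. We use that summand only when the noise of a single iteration is already comparable to the radius.

### 4.3 Proof Sketch of Theorem 4.1

The full proof is in Appendix B and has the same five steps.

*Step 1: Prove descent for one example.* A clipped gradient step makes progress toward every point of $\mathcal K$ that has linearized margin at least $\gamma R/4$.

*Step 2: Move the comparator.* On a time window, start the comparator at $W_0+\frac R2u$ and let it follow the noise. By (3), the inequalities of Step 1 telescope.

*Step 3: Check that the comparator stays good.* Gaussian noise of length about $R/4$ changes each linearized margin by only about $GR/\sqrt{mdp}$.

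*Step 4: Pass from mini-batches to the empirical loss.* An exponential moment bound does this at the price of a factor $2$ and an additive logarithmic term.

*Step 5: Count the windows.* Each window costs $O(R^2/\eta_{\rm eff})$. The variance of the accumulated noise grows at a rate proportional to $(1-\lambda)^2$, and this determines the number of windows.

## 5 Applications

### 5.1 General Linear Correlations

The specific form of $\xi_t$ is used only in Step 5, so matrix mechanisms [4] need no new argument.

**Corollary 5.1.** *In (2), let $\xi_t=\kappa\sum_{j=1}^TA_{tj}Z_j$ for a deterministic matrix $A$ with rows $A_1,\dots,A_T$. Assume the hypotheses of Theorem 4.1 and*
$$4\eta_{\rm eff}c_{\rm eff}\sqrt{mdp}\;\max_{t\in[T]}\|A_1+\dots+A_t\|\le R.$$
*Then, with probability at least $1-\delta$, inequality (4) holds without its last term.*

### 5.2 Standard Regimes

For independent noise ($\lambda=0$), the noise term in (6) is $\eta_{\rm eff}c_{\rm eff}^2md$. Without noise ($\kappa=0$), clipped mini-batch SGD has average training loss $\widetilde O(1/(\gamma^2\eta_{\rm eff}T))$ for every batch size. This matches the full-batch rate of [2], with $\eta_{\rm eff}$ as the step size.

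## 6 Discussion and Limitations

**On the architecture.** The KAN structure is used only in Lemma A.1. The rest of the proof applies to any model with the same three bounds on its gradient, Hessian and initial output.

**Limitations.** We treat optimization risk only, and do not revisit the privacy calibration or population risk results of [1]. The proof in [1] also shows along the way that the projection is inactive. That fact is not part of the theorem, and we neither need nor establish it.

## 7 Conclusion

A comparator that follows the privacy noise reduces projected DP-SGD to a noise-free recursion. This gives a short proof of the optimization risk bound of [1], under fewer hypotheses and with fewer terms.

# Appendix

## A Useful Estimates

Gaussian concentration [13, Theorem 5.6] gives, for $Z\sim\mathcal N(0,I_k)$, a fixed vector $w$, and $r\ge0$,
$$\mathbb P\big(\|Z\|>\sqrt k+r\big)\le e^{-r^2/2},\qquad\mathbb P\big(\langle w,Z\rangle>r\|w\|\big)\le e^{-r^2/2}.\tag{8}$$

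**Lemma A.1 (Initialization).** *Under Assumption 3.1, with probability at least $1-\delta/2$, for all $i\in[n]$ and all $W$,*
$$\|\nabla h_i(W)\|\le G,\qquad\|\nabla^2h_i(W)\|\le H,\qquad h_i(W_0)\ge-F.$$

*Proof.* We have $\|\psi(x_i)\|\le B_b\sqrt p$. By the chain rule and Cauchy–Schwarz,
$$|\phi_j'|\le B_\sigma'B_b'\sqrt p\,\|c_j\|,\qquad|\phi_j''|\le\big(B_\sigma''B_b'+(B_\sigma')^2B_b''\big)\sqrt p\,\|c_j\|.$$
The gradient of $f_W$ has blocks $m^{-1/2}\phi_j'\psi$. Its Hessian is block diagonal with blocks $m^{-1/2}\phi_j''\psi\psi^\top$. Hence
$$\|\nabla h_i\|\le B_\sigma'B_bB_b'\,p\,\frac{\|c\|}{\sqrt m},\qquad\|\nabla^2h_i\|\le B_b^2\big(B_\sigma''B_b'+(B_\sigma')^2B_b''\big)p^{3/2}\,\frac{\max_j\|c_j\|}{\sqrt m}.$$
Given $W_0$, each $h_i(W_0)$ is a centered Gaussian with variance at most $pB_b^2$. By (8) and union bounds, the inequalities
$$\|c\|\le\sqrt{mp}+2\sqrt{\log(2/\delta)},\qquad\max_j\|c_j\|\le\sqrt p+\sqrt{2\log(8m/\delta)},\qquad\min_ih_i(W_0)\ge-F$$
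fail with probability at most $\delta/4$, $\delta/8$ and $\delta/8$, respectively. ∎

## B Proofs for Optimization with Correlated Noise

### B.1 Proof of Theorem 4.1

Condition on an initialization that satisfies Assumption 3.2 and the conclusion of Lemma A.1. It suffices to prove (4) with conditional probability at least $1-\delta/2$. Write $D=mdp$.

Assumption 3.2 forces $\gamma\le G$. Then (C2) gives $GR\ge8(F+\log2)>4$, so by (C1),
$$16\le4GR\le G^2R^2\le R^2/\eta_{\rm eff}.\tag{9}$$
On $\mathcal K$ we have $h_i\ge-F-GR$. By (1),
$$0\le\ell_i(W)\le\log2+F+GR\le2GR\qquad\text{for all }W\in\mathcal K.\tag{10}$$

**Step 1: Prove descent for one example.** Define the set of good comparators
$$\mathcal V=\big\{V\in\mathcal K:\ \langle\nabla h_i(W_0),V-W_0\rangle\ge\gamma R/4\ \text{ for all }i\in[n]\big\}.$$
Fix $W\in\mathcal K$, $V\in\mathcal V$ and $i\in[n]$. Put $g=\nabla\ell_i(W)$ and $z=h_i(W)+\langle\nabla h_i(W),V-W\rangle$. Taylor expansions of $h_i(V)$ around $W$ and around $W_0$, followed by (C3) and (C2), give
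$$z\ge h_i(V)-2HR^2\ge-F+\frac{\gamma R}4-\frac52HR^2\ge-F+\frac{\gamma R}8\ge\log\frac{2T}\rho.$$
Thus $\ell(z)\le\rho/(2T)$. Convexity of $\ell$ gives $\ell(z)\ge\ell_i(W)+\langle g,V-W\rangle$, and so
$$\langle g,W-V\rangle\ge\ell_i(W)-\frac\rho{2T}.$$

By (1), $\|g\|\le G\min\{1,\ell_i(W)\}$. Hence $\operatorname{clip}(g)=\alpha g$ with $\alpha\in[\rho,1]$, and $\|\alpha g\|\le\min\{C_{\rm clip},G\}=\rho G$. By (C1),
$$\eta\|\alpha g\|^2\le\eta\cdot\rho G\cdot\alpha G\ell_i(W)\le\alpha\ell_i(W).$$
Expanding the square and using the last two displays,
$$\|W-\eta\alpha g-V\|^2-\|W-V\|^2\le-\eta\alpha\ell_i(W)+\frac{\eta\alpha\rho}T\le-\eta_{\rm eff}\Big(\ell_i(W)-\frac1T\Big).$$
Now take $W=W_{t-1}$ and average over $i\in\mathcal B_t$. Let $X_t=\frac1B\sum_{i\in\mathcal B_t}\ell_i(W_{t-1})$ be the mini-batch loss. Since the squared norm is convex,
$$\|W_{t-1}-\eta v_t-V\|^2\le\|W_{t-1}-V\|^2-\eta_{\rm eff}\Big(X_t-\frac1T\Big)\qquad\text{for all }V\in\mathcal V.\tag{11}$$

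**Step 2: Move the comparator.** For a window of iterations $\{t_0+1,\dots,t_1\}$, define
$$N_t=\frac{\eta C_{\rm clip}}B\sum_{j=t_0+1}^t\xi_j,\qquad V_t=W_0+\frac R2u-N_t\qquad(t_0\le t\le t_1).$$
We have $N_{t_0}=0$, so $V_{t_0}\in\mathcal V$ and $\|W_{t_0}-V_{t_0}\|\le3R/2$. Suppose that all the $V_t$ lie in $\mathcal V$. Then (3) and (11) give
$$\|W_t-V_t\|^2\le\|W_{t-1}-V_{t-1}\|^2-\eta_{\rm eff}\Big(X_t-\frac1T\Big).$$
Summing over the window,
$$\sum_{t=t_0+1}^{t_1}X_t\le\frac{9R^2}{4\eta_{\rm eff}}+\frac{t_1-t_0}T.\tag{12}$$

**Step 3: Check that the comparator stays good.** Each $N_t$ has law $\mathcal N(0,\nu_t^2I_D)$ for a deterministic $\nu_t\ge0$. Call the window *short* if $\nu_t^2D\le R^2/16$ throughout it.

By Assumption 3.2, $V_t\in\mathcal V$ whenever $\|N_t\|\le R/2$ and $\langle\nabla h_i(W_0),N_t\rangle\le\gamma R/4$ for all $i$. In a short window, (8) gives
$$\mathbb P\big(\|N_t\|>R/2\big)\le e^{-D/2},\qquad\mathbb P\big(\langle\nabla h_i(W_0),N_t\rangle>\gamma R/4\big)\le e^{-\gamma^2D/(2G^2)}.$$
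By $\gamma\le G$ and (C3), each bound is at most $\delta/(8nT)$.

Suppose that $[T]$ is partitioned deterministically into $J$ short windows, each with its own comparator sequence. There are $(n+1)T\le2nT$ bad events in total. So with probability at least $1-\delta/4$, inequality (12) holds on every window, and
$$\sum_{t=1}^TX_t\le\frac{9JR^2}{4\eta_{\rm eff}}+1.\tag{13}$$

**Step 4: Pass from mini-batches to the empirical loss.** Let $M=2GR$, so that $X_t/M\in[0,1]$ by (10). Let $\mathcal F_{t-1}$ be generated by all the noise vectors and by $\mathcal B_1,\dots,\mathcal B_{t-1}$. Then $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mathcal L_S(W_{t-1})$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\big[e^{-X_t/M}\mid\mathcal F_{t-1}\big]\le1-\frac{\mathcal L_S(W_{t-1})}{2M}\le e^{-\mathcal L_S(W_{t-1})/(2M)}.$$
By the tower property,
$$\mathbb E\exp\Big(\frac1{2M}\sum_{t=1}^T\big(\mathcal L_S(W_{t-1})-2X_t\big)\Big)\le1.$$
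By Markov's inequality, the sum in the exponent is at most $2M\log(4/\delta)$ with probability at least $1-\delta/4$. Combine this with (13), and note that $2\le R^2/(2\eta_{\rm eff})$ by (9). With probability at least $1-\delta/2$,
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\le\frac{5JR^2}{\eta_{\rm eff}T}+\frac{4GR\log(4/\delta)}T.\tag{14}$$

**Step 5: Count the windows.** Let $s=\eta C_{\rm clip}\kappa/B=\eta_{\rm eff}c_{\rm eff}$. For $t>t_0$,
$$N_t=s\Big(Z_t+(1-\lambda)\sum_{j=t_0+1}^{t-1}Z_j-\lambda Z_{t_0}\Big),\qquad\text{so}\qquad\nu_t^2\le s^2\big(2+(t-t_0-1)(1-\lambda)^2\big).$$

Suppose first that $64s^2D\le R^2$. Let $q$ be the largest integer in $[T]$ with $(q-1)(1-\lambda)^2s^2D\le R^2/32$. Every window of length at most $q$ is short. By maximality, either $q=T$ or $q(1-\lambda)^2s^2D>R^2/32$. In both cases we may take
$$J=\lceil T/q\rceil\le1+\frac{32\,T(1-\lambda)^2s^2D}{R^2}.$$
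Substituting in (14) gives (4), even without the summand $\lambda^2G^2\eta_{\rm eff}$.

Suppose instead that $64s^2D>R^2$. Then (4) holds for every realization of the noise and the batches. Indeed, by (10) and (9),
$$\mathcal L_S(W_t)\le2GR\le\tfrac12G^2R^2\le32\,G^2\eta_{\rm eff}\cdot\eta_{\rm eff}c_{\rm eff}^2D.$$
Finally, $(1-\lambda)^2+\lambda^2\ge\frac12$ and (C1) give $G^2\eta_{\rm eff}\le2\big((1-\lambda)^2+\lambda^2G^2\eta_{\rm eff}\big)$. ∎

### B.2 Proofs of the Corollaries

*Proof of Corollary 4.2.* With a sufficiently large implied constant, (5) gives $m\ge\log(2/\delta)$. Hence $G\le6B_\sigma'B_bB_b'p^{3/2}\lesssim1$. We check the three conditions.

- (C1) holds once $C_{\sigma,b}\ge3(B_\sigma'B_bB_b')^2$. The constant of [1] suffices, since it is chosen so that $G^2\le4C_{\sigma,b}p^3$.
- (C2) holds once $C_R\ge8\max\{1,B_b\sqrt{2p}\}$.
- Both parts of (C3) follow from (5), because $H^2\lesssim\log(8m/\delta)/m$ and $\tau_\gamma^2\gtrsim\log(8nT/\delta)$.

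By (9), the first two terms of (4) add up to at most $(5+\log(4/\delta))\,C_R^2\tau_\gamma^2/(\eta_{\rm eff}T)$. Since $G\lesssim1$, the last term of (4) is at most a constant times the last term of (6). ∎

*Proof of Corollary 5.1.* Steps 1–4 use only that the noise is independent of the initialization and the batches, and that its partial sums are centered isotropic Gaussians. On the single window $[T]$ we have $\nu_t=\eta_{\rm eff}c_{\rm eff}\|A_1+\dots+A_t\|$, so this window is short by hypothesis. Apply (14) with $J=1$. ∎
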